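# Tight Communication Bounds for Event-Triggered Distributed Estimation With Limited Leakage of Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the communication rate of distributed parameter estimation can be reduced when sensors limit what they disclose about their measurement matrices. The matrices are constant, the noise and the prior are Gaussian, the network is strongly connected, and the sensors share no secret keys. Leakage is the Fisher information about a sensor's matrix available to an observer who hears every message and knows the parameter. Let $d\ge2$ be the size of the smallest collectively observable set of sensors. We prove a lower bound for all algorithms, including those that convey information through timing and silence. For large $L$, mean-square error $e^{-L}$ forces leakage at least of order $L$. For a leakage budget $\Lambda$ between a sufficiently large multiple of $L$ and $e^L$, the least expected number of transmissions is of order $L/\log(\Lambda/L)$. On complete graphs the leading constant is exactly $d-1$ when $\Lambda/L\to\infty$ and $\log\Lambda=o(L)$. Consequently, for polynomially convergent algorithms with the least possible order of leakage, the optimal communication rate is $\Theta(\log t/t)$. A batched and dithered form of the estimator of He, Xing, Wu and Johansson attains this rate under their network condition.

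## 1. Introduction

Sensors that each see only part of an unknown parameter must exchange messages to estimate it. These messages consume energy, and they also show what each sensor is measuring. This paper determines how the two costs constrain each other.

### 1.1 Motivation and Challenges

He, Xing, Wu and Johansson [1] propose an event-triggered estimator with three features. It converges at a polynomial rate for suitable step sizes. Its communication rate is $o(t^{-\gamma})$, where their theorem allows exponents $\gamma<2/3$. Finally, it never transmits measurement matrices, which they present as an advantage for privacy.

How far the communication guarantee can be improved depends on the third feature. Suppose that the matrices are published. Flooding the running measurement averages at times $t_{j+1}\approx t_j^{1/(2\delta)}$, a schedule familiar from online learning [5], then gives mean-square error $O(t^{-2\delta})$ for any $\delta<1/2$. This takes only $O(\log\log t)$ transmissions. We ask how much communication is needed if the matrices may not be disclosed, even indirectly.

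There are two challenges. First, silence is informative under event triggering, so a few transmissions may accompany many rounds of interaction. Second, sensors may measure overlapping subspaces. The posterior of the parameter then need not factor over coordinates, and a general algorithm can make it very irregular.

### 1.2 Related Work

Sahu, Jakovetić and Kar [2] obtain mean-square error $O(1/t)$ with about $\sqrt t$ transmissions. The event-triggered quantized estimators of [3], [4] trade a polynomial convergence rate against a polynomially decaying communication rate. These results, like [1], are guarantees for particular algorithms.

Liu, Wu, Manchester and Shi [6] show that the states of two standard linear-equation solvers reveal the local equations. Nozari, Tallapragada and Cortés [7] rule out differential privacy for stable message-perturbing algorithms by comparing problems with different solutions. We hold the solution fixed and allow arbitrary algorithms. Auddy, Cai and Chakraborty [9] study interaction in private regression, where individual records are protected. Our use of Fisher information as a privacy measure follows Farokhi and Sandberg [8].

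The closest conceptual precedents concern functions on finite sets. Kushilevitz [10] showed that privacy can force many rounds of communication, and Ada et al. [11] proved tradeoffs for approximate privacy. Our proof uses the standard product structure of transcripts and the Hellinger distance, as in [13]. Its comparison of first-passage times is in the spirit of the frontier arguments of [12]. Our algorithms use geometrically decaying dither [14] and iterative refinement [15]. To our knowledge, the tradeoff below is new.

### 1.3 Contributions

All results concern the Gaussian model with constant matrices and public messages described in Section 2.

1. We prove a finite-time lower bound on the number of transmissions for every observable system in which no single sensor is observable (Theorem 3.3). It covers arbitrary triggering rules and real-valued messages.
2. We give an algorithm that matches this bound in order on strongly connected digraphs. On complete graphs it also matches the leading constant for large, subexponential budgets (Theorem 3.2 and Corollary 3.2).
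3. We show that $\Theta(\log t/t)$ is the optimal communication rate for polynomial convergence with leakage $O(\log t)$, which is the least possible order (Corollary 3.1). Under the network condition of [1], exchanging estimates with neighbors suffices to attain it (Theorem 3.1).

### 1.4 Paper Organization

Section 2 formulates the problem. Section 3 states the results, and Section 4 proves them. Section 5 gives two examples, and Section 6 concludes.

**Notations.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean or induced norm. The squared Hellinger distance is $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most the Kullback–Leibler divergence $\mathrm{KL}(P\|P')$. The letters $c,C$ denote positive constants that may change between occurrences.

## 2. Preliminaries and Problem Formulation

### 2.1 Graph Preliminaries

Sensors $1,\dots,N$ communicate over a strongly connected digraph with weights $a_{i,j}\ge0$ and Laplacian $\mathcal L$. Sensor $i$ hears sensor $j$ when $a_{i,j}>0$. One transmission by sensor $i$ reaches its entire set $\mathcal N_i^c$ of children.

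### 2.2 Problem Setup

At times $t=1,2,\dots$, sensor $i$ observes
$$y_i(t)=H_i\theta+v_i(t),\qquad \theta\in\mathbb R^M .$$
Write $H=(H_1,\dots,H_N)$. A set $S$ of sensors is *observable* if $\bigcap_{i\in S}\ker H_i=\{0\}$.

**Assumption 2.1.**
(i) The parameter $\theta$ and the noises $v_i(t)$ are independent standard Gaussian vectors.
(ii) The set of all sensors is observable, and the smallest observable set has size $d\ge2$.

This assumption is in force throughout. Expectations include the average over $\theta$.

**Definition 2.1.** In an *algorithm*, the sensors act in turn at each time. Each either stays silent or transmits an element of a standard Borel space. The actions of sensor $i$ and its estimate $x_i(t)$ are measurable functions of $H_i$, its measurements so far, an independent private seed, a public seed, and what it has heard. The *transcript* $\Pi_t$ consists of the public seed and all actions, including silences, up to time $t$.

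Let $K_i(t)$ count the transmissions of sensor $i$ up to time $t$, and put
$$K(t)=\mathbb E\sum_iK_i(t),\qquad \mathrm{MSE}(t)=\max_i\mathbb E\|x_i(t)-\theta\|^2 .$$
The communication rate of [1] is $\lambda_c(t)=\sum_iK_i(t)|\mathcal N_i^c|\big/\big(t\sum_i|\mathcal N_i^c|\big)$. It satisfies
$$K(t)/(N^2t)\le\mathbb E\lambda_c(t)\le K(t)/t. \tag{1}$$

**Definition 2.2.** Let $P_t$ be the joint law of $(\theta,\Pi_t)$, and let $P_t^{i,\Delta}$ be this law when $H_i$ is replaced by $H_i+\Delta$. The *leakage* is
$$\Lambda(t)=\max_i\ \sup_{\|\Delta\|\le1}\ \liminf_{w\to0}\ \frac{4h^2(P_t,P_t^{i,w\Delta})}{w^2}.$$

**Remark 2.1.** For regular families, $\Lambda(t)$ is the largest directional Fisher information about one sensor's matrix. Bounding it is weaker than differential privacy in the metric form used in [7]. Indeed, suppose that for each $\theta$, replacing $H_i$ by $H_i+\Delta$ changes the probability of every transcript event by a factor of at most $e^{\epsilon\|\Delta\|}$. Then $h^2\le(e^{\epsilon\|\Delta\|/2}-1)^2$, so $\Lambda(t)\le\epsilon^2$.

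The problem is to find the least $K(t)$ compatible with given bounds on $\mathrm{MSE}(t)$ and $\Lambda(t)$.

## 3. Main Results

We first describe two algorithms and their guarantees. We then state the lower bound, which is the main result.

### 3.1 Distributed estimation with limited leakage

The first algorithm runs the recursion of [1] on growing batches and adds noise. Put $Q=\mathcal L\otimes I_M+\operatorname{blockdiag}\{H_i^{\mathsf T}H_i\}$. For constant matrices, the network condition of [1] gives
$$(Q+Q^{\mathsf T})/2\succeq\lambda I\quad\text{for some }\lambda>0. \tag{2}$$

**Algorithm A.** Choose $a>0$ and $b>1$ with $a\|Q\|^2\le\lambda$, $a\max_i\|H_i\|<1$ and $b(1-a\lambda)<1$. Start from $x_i^0=0$. In round $k\ge1$, sensor $i$ averages $n_k=\lceil b^k\rceil$ fresh measurements into $\bar y_i^k$. It then transmits, and adopts as its estimate,
$$x_i^k=x_i^{k-1}+aH_i^{\mathsf T}(\bar y_i^k-H_ix_i^{k-1})+a\sum_ja_{i,j}(x_j^{k-1}-x_i^{k-1})+\xi_i^k ,$$
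where $\xi_i^k\sim\mathcal N\big(0,(I-a^2H_i^{\mathsf T}H_i)/n_k\big)$ is private noise.

The second algorithm spends a larger leakage budget to save transmissions. Relabel the sensors so that $\{1,\dots,d\}$ is observable. For $i\le d$, select rows $G_i$ of $H_i$ that together form an invertible $M\times M$ matrix $G$. The design uses only the indices of these rows and a bound $D\ge\max(\|G\|,\|G^{-1}\|)$.

**Algorithm B.** The parameters are $\delta\in(0,1/2]$ and a large $R$. Put $w=c_0R^{-1/2}$, with $c_0$ a small constant, and $\sigma_k^2=R^{-k/(d-1)}$. Let $i_k\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and set $z_k=0$ for $k\le0$.

1. Each sensor $i\le d$ transmits $\tilde G_i=G_i+w\Xi_i$ once. The entries of $\Xi_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.
2. In step $k\ge1$, sensor $i_k$ averages the selected rows of $n_k=N+\lceil\sigma_k^{-1/\delta}\rceil$ fresh measurements into $\bar y_k$. It solves
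$$G_{i_k}x=\bar y_k,\qquad \tilde G_{i_l}x=\tilde G_{i_l}z_l\quad(k-d<l<k), \tag{3}$$
and transmits $z_k=x+\sigma_k\xi_k$, where $\xi_k$ is a private standard Gaussian vector.
3. Unless the graph is complete, every other sensor relays each message once. Each sensor uses the latest $z_k$ it knows as its estimate.

### 3.2 Convergence rate and leakage

**Theorem 3.1.** Under (2), Algorithm A satisfies
$$\mathrm{MSE}(t)=O(1/t),\qquad \Lambda(t)=O(\log t),\qquad \lambda_c(t)=O(\log t/t).$$

*Proof.* See Section 4.1.

**Theorem 3.2.** There are $c_0,R_0,C$, depending only on $N,M,D,\delta$, such that for all $R\ge R_0$ and $t\ge1$, Algorithm B satisfies
$$\mathrm{MSE}(t)\le CR^2t^{-2\delta},\qquad \Lambda(t)\le CR\Big(1+\frac{\log t}{\log R}\Big),\qquad K(t)\le N\Big(d+(d-1)\frac{2\delta\log t}{\log R}\Big).$$
On a complete graph the factor $N$ can be omitted.

*Proof.* See Section 4.2.

### 3.3 Communication rate

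**Theorem 3.3 (Lower bound).** For every $\varepsilon\in(0,1)$ there is $C=C(H,\varepsilon)$ with the following property. If an algorithm satisfies $\mathrm{MSE}(t)\le e^{-L}$ and $\Lambda(t)\le\Lambda<\infty$ at some time $t$, where $L\ge C$, then
$$\Lambda\ge\frac LC\qquad\text{and}\qquad K(t)\ge(1-\varepsilon)\,\frac{(d-1)\,L}{C+\log(1+\Lambda/L)}. \tag{4}$$
This holds even if every sensor hears every transmission.

*Proof.* See Sections 4.3–4.5.

**Corollary 3.1 (Optimal decay).** Suppose that $\mathrm{MSE}(t)=O(t^{-2\delta})$ for some $\delta\in(0,1/2]$. Then $\Lambda(t)\ge c\log t$ for large $t$. If also $\Lambda(t)=O(\log t)$, then $\mathbb E\lambda_c(t)\ge c\log t/t$ for large $t$. Both orders are attained simultaneously, with $\mathrm{MSE}(t)=O(1/t)$.

*Proof.* Use (1) and (4) with $L=2\delta\log t-O(1)$. For attainment, take $R=R_0$ and $\delta=1/2$ in Theorem 3.2, or use Theorem 3.1 when (2) holds. ∎

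Let $K^*(L,\Lambda)$ be the infimum of $K(t)$ over all algorithms and times with $\mathrm{MSE}(t)\le e^{-L}$ and $\Lambda(t)\le\Lambda$.

**Corollary 3.2 (Tradeoff).** There is $C=C(H)$ such that, uniformly for $L\ge C$ and $CL\le\Lambda\le e^L$,
$$K^*(L,\Lambda)=\Theta\Big(\frac{L}{\log(\Lambda/L)}\Big).$$
If the graph is complete, $\Lambda/L\to\infty$ and $\log\Lambda=o(L)$, then
$$K^*(L,\Lambda)=(d-1+o(1))\,\frac{L}{\log(\Lambda/L)}.$$

*Proof.* The lower bounds follow from (4). For the upper bounds, use Theorem 3.2 with $\delta=1/2$, $R=c\Lambda/L$ and $t=\lceil CR^2e^L\rceil$. For small $c$ the leakage is at most $\Lambda$. The number of transmissions is at most $(d-1)L/\log R+O(1)$ on a complete graph, and at most $N$ times this in general. ∎

**Remark 3.1.** The reason for (4) is as follows. Suppose that a sensor is blind to a direction in which $\theta$ is still uncertain at scale $r$. Tilting its matrix toward that direction by $w$ shifts its data by an unknown amount of order $wr$. A message of resolution $r/\rho$ therefore leaks about $\rho^2$. Any $d-1$ sensors have a common blind direction, so about $d-1$ transmissions are needed for each gain of a factor $\rho$.

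## 4. Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

Stack the errors $x_i^k-\theta$ into $e^k$. Given $\theta$ and the past, $e^k$ is Gaussian with mean $(I-aQ)e^{k-1}$ and covariance $I/n_k$. By (2),
$$\|I-aQ\|^2\le1-2a\lambda+a^2\|Q\|^2\le1-a\lambda .$$
Hence $\mathbb E\|e^k\|^2\le(1-a\lambda)\mathbb E\|e^{k-1}\|^2+NM/n_k$, which gives $\mathbb E\|e^k\|^2\le Cb^{-k}$. Round $k$ ends at time $\Theta(b^k)$, so the bounds on $\mathrm{MSE}(t)$ and $\lambda_c(t)$ follow.

A small change $\Delta$ of $H_i$ changes $Q$ by $O(\|\Delta\|)$ and leaves the conditional covariance unchanged. By the chain rule, the divergence after $k$ rounds is at most
$$C\|\Delta\|^2\sum_{l\le k}n_l\,\mathbb E\|e^{l-1}\|^2\le Ck\|\Delta\|^2 .$$
Thus $\Lambda(t)=O(\log t)$. ∎

### 4.2 Proof of Theorem 3.2

Let $B_k$ be the matrix of (3), with rows ordered as in $G$. For small $c_0$ we have $\|B_k-G\|\le wM\le1/(2D)$, so $\|B_k^{-1}\|\le2D$.

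Put $e_k=z_k-\theta$, and let $\|\cdot\|_2$ denote the root mean square. Define $g_k=\|\tilde G_{i_k}e_k\|_2$ and $\bar g_k=\max_{k-d<l<k}g_l$. Since $n_k\ge\sigma_k^{-2}$, equation (3) gives
$$\|e_k\|_2\le C(\sigma_k+\bar g_k),\qquad \|G_{i_k}e_k\|_2\le C\sigma_k .$$
Therefore $g_k\le C_1\sigma_k+C_1w\bar g_k$, with $C_1$ independent of $c_0$ and $R$. Choose $c_0\le1/(2C_1)$. We have $\sigma_{k-d+1}=\sqrt R\,\sigma_k$, and $g_l\le C\sigma_l$ for $l\le0$. Induction now yields
$$g_k\le C\sigma_k,\qquad \bar g_k+\|e_k\|_2\le C\sqrt R\,\sigma_k. \tag{5}$$

Put $b=R^{1/(2\delta(d-1))}$, which is at least 2 for large $R_0$. Step $k$ ends at a time in $[b^k,Cb^k]$, and relaying takes at most $N$ further time steps. This proves the bound on $K(t)$. If $z_k$ is a sensor's estimate at time $t$, then $t\le Cb^{k+1}$, so $\sigma_k^2\le CRt^{-2\delta}$. Together with (5), this proves the error bound.

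Now change one $H_i$ by a small $\Delta$. The square root of the density of $\Xi_i$ is Lipschitz and compactly supported. The law of $\tilde G_i$ therefore moves by at most $C\|\Delta\|^2/w^2\le CR\|\Delta\|^2$ in $h^2$.

Given $\theta$, all $\tilde G_j$ and the earlier messages, $z_k$ is Gaussian. Its mean is $\theta+B_k^{-1}f_k$, where $f_k$ has blocks $\tilde G_{i_l}e_l$ and a zero block for sensor $i_k$. Its covariance lies between $\sigma_k^2I$ and $C\sigma_k^2I$. The change $\Delta$ moves the mean by at most $C\|\Delta\|\|f_k\|$ and the covariance by at most $C\|\Delta\|\sigma_k^2$. The expected conditional divergence is thus at most
$$C\|\Delta\|^2(1+\bar g_k^2/\sigma_k^2)\le CR\|\Delta\|^2 .$$

Consider the intermediate law that has the original distribution of the $\tilde G_j$ and the perturbed rules for the $z_k$. The triangle inequality for $h$ through this law, together with the chain rule for KL, proves the leakage bound. Relayed copies add no information. ∎

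### 4.3 Transcripts and leakage

We turn to Theorem 3.3. Fix the algorithm and $t$. From now on, unsubscripted constants depend only on $H$. Split the transcript into $n=Nt$ *slots*, and let $i(k)$ be the sensor acting in slot $k$. Write $\mathbb P_x$ for probability given $\theta=x$.

For each set of $d-1$ sensors, choose a unit vector in the intersection of their kernels. Let $U$ be the finite set of chosen vectors. Each set $U_i=U\cap\ker H_i$ is nonempty.

**Lemma 4.1.** Given the earlier slots, the law of slot $k$ depends on $\theta$ only through $H_{i(k)}\theta$. Given the transcript, the law of $x_i(t)$ depends on $\theta$ only through $H_i\theta$. Almost surely, the likelihood of each prefix is a positive smooth function of $\theta$. Its logarithmic derivative at $x$ is a square-integrable $\mathbb P_x$-martingale.

*Proof.* Let $\omega_i$ consist of the private seed and the first $t$ measurements of sensor $i$. Under $\mathbb P_0$ the $\omega_i$ are independent. Slot $k$ is a function of the past and of $\omega_{i(k)}$. By induction, the $\omega_i$ remain independent given each prefix, and slot $k$ changes only the conditional law of $\omega_{i(k)}$.

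The likelihood ratio of the full data is $\prod_i\ell_i$, where
$$\ell_i=\exp\Big(\big\langle H_i\theta,\textstyle\sum_{t'\le t}y_i(t')\big\rangle-t\|H_i\theta\|^2/2\Big).$$
So the likelihood ratio of a prefix is $\prod_i\mathbb E_0[\ell_i\mid\text{prefix}]$, and the conditional law of $\omega_i$ is tilted only by $\ell_i$. Up to a Gaussian factor, each term of the product is a Laplace transform that is almost surely finite everywhere. It is therefore positive and smooth. Differentiation shows that the score of a prefix is the conditional expectation of the Gaussian score of the full data. ∎

Let $\kappa_k(\cdot\mid\theta)$ be the conditional density of slot $k$ given the past, with respect to a reference kernel. Define
$$F_k^v(\theta)=4\int\big(\partial_v\sqrt{\kappa_k(\cdot\mid\theta)}\big)^2,\qquad V_k^u=\operatorname{Var}\big(u^{\mathsf T}\theta\ \big|\ (I-uu^{\mathsf T})\theta,\ \text{slots before }k\big).$$
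Thus $F_k^v$ is the Fisher information of slot $k$ about $\theta$ in direction $v$. It is constant along each $u\in U_{i(k)}$.

**Lemma 4.2.** For every sensor $i$, every $u\in U_i$ and every $v\in U$,
$$\sum_{k:\,i(k)=i}\mathbb E\big[F_k^v(\theta)V_k^u\big]\le\|H_i\|^2\Lambda .$$

*Proof.* Projecting $v$ onto $u^\perp$ does not change $F_k^v$ for these slots, so assume $v\perp u$ and $\|v\|\le1$. Replace $H_i$ by $H_i(I+wvu^{\mathsf T})$, and call the resulting joint law $P^w$. Along some sequence $w\to0$, the limit of $4h^2(P_t,P^w)/w^2$ is at most $\|H_i\|^2\Lambda$.

Choose reference kernels dominating this countable family of systems. Let $p_k$ and $p_k^w$ be the joint densities of $\theta$ and the first $k$ slots. Telescoping the integrals $\int\sqrt{p_kp_k^w}$ gives
$$h^2(P_t,P^w)=\sum_k\int\sqrt{p_{k-1}p_{k-1}^w}\ h^2\big(\kappa_k(\cdot\mid\theta),\kappa_k^w(\cdot\mid\theta)\big). \tag{6}$$

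Consider a slot of sensor $i$. Make the volume-preserving substitution $\theta=y+bu-wbv$, with $y\perp u$ and $b\in\mathbb R$. By Lemma 4.1, $\kappa_k^w$ does not depend on $b$, while $\sqrt{\kappa_k}$ equals $A(y-wbv)$, where $A(x)=\sqrt{\kappa_k(\cdot\mid x)}$.

Let $q_w(b)$ be the weight $\sqrt{p_{k-1}p_{k-1}^w}$ in these coordinates, for fixed $y$ and fixed past. Mean squared distance from a fixed vector is at least the variance. Hence the integral over $b$ in (6) is at least
$$\frac1{2\int q_w}\iint q_w(b)q_w(b')\,\|A(y-wbv)-A(y-wb'v)\|_{L^2}^2\,db\,db'. \tag{7}$$

As $w\to0$, the weights converge to $p_{k-1}$ in $L^1$, jointly in all variables. Pass to a subsequence along which both the weights and their integrals over $b$ converge almost everywhere. By Fatou's lemma, the lower limit of (7) divided by $w^2$ is at least
$$\tfrac14F_k^v(y)\,V_k^u\int p_{k-1}(y+bu)\,db .$$
Integrate over $y$ and the past, using Fatou's lemma again, and sum over the slots of sensor $i$. ∎

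The next lemma lets one variance pay for many scales.

**Lemma 4.3.** Let $q$ be a probability density on $\mathbb R$, let $\alpha\in(0,1)$, and let $0<r_{j+1}\le r_j/2$. Call $x$ *$r$-spread* if the set of $b\in[-r,r]$ with $q(x+b)\ge\alpha q(x)/16$ has length at least $\alpha r$. Then
$$\sum_jr_j^2\int_{\{x\text{ is }r_j\text{-spread}\}}q(x)\,dx\le C\alpha^{-3}\operatorname{Var}(q).$$

*Proof.* We may assume that $q$ has finite variance and mean zero. Let $m_j$ be the mass of the tail $\{|x|\ge\alpha r_j/4\}$. Summing a geometric series gives $\sum_jr_j^2m_j\le C\alpha^{-2}\operatorname{Var}(q)$.

If $x$ is $r_j$-spread, the points $x+b$ in the definition cover length at least $\alpha r_j/2$ of this tail. Hence $q(x)\le32m_j/(\alpha^2r_j)$. The spread points outside the tail therefore have mass at most $16m_j/\alpha$, and those inside it have mass at most $m_j$. ∎

### 4.4 Evolution of the posterior at one scale

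It is convenient to reveal silence gradually. If slot $k$ contains a transmission, reveal it at an independent uniform time in $(k-1,k)$. Let $p_s$ be the posterior density of $\theta$ at time $s\in[0,n]$. Only ratios of its values will matter.

At integer times the posterior is unaffected by this device. While nothing has appeared in slot $k$, the posterior is proportional to
$$p_{k-1}(x)\big[1-(s-k+1)\,\mathbb P_x(\text{transmission in slot }k\mid\text{past})\big].$$
So the ratios $p_s(x)/p_s(x')$ are right-continuous in $s$, locally uniformly in $x,x'$, and jump only at transmissions. The score remains a martingale, since it is still the conditional expectation of the full-data score.

Fix $\eta\in(0,1/16)$ and a scale $r\le\eta$. We use three objects.

- **The first nonflat time $\tau(r)$.** A point $x$ is *$r$-flat* at time $s$ if $p_s(x+av)/p_s(x)\in(1/4,4)$ for all $v\in U$ and $|a|\le r$. Let $\tau(r)$ be the first time at which $\theta$ is not $r$-flat. Decreasing $r$ cannot decrease $\tau(r)$.
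- **The relative density $Y_s^u$.** Cut every line parallel to $u\in U$ into segments on which $\lfloor u^{\mathsf T}x/r\rfloor$ is constant. Let $\Gamma_u$ be the segment containing $\theta$. For $x\in\Gamma_u$, let $Y_s^u(x)$ be $p_s(x)$ divided by its average over $\Gamma_u$. Given $\Gamma_u$ and the transcript up to time $s$, the density of $\theta$ is $Y_s^u/r$.
- **The resolution time $T(r)$.** This is the first integer $k\le n$ for which there is a sensor $i$ with $\max_{0\le l\le k}Y_l^u(\theta)>1/\eta$ for every $u\in U_i$. The maximum is over integers $l$.

Times that do not occur are set to infinity. If $\theta$ is $r$-flat at time $s$, then $Y_s^u\le16$. Therefore
$$\tau(r)\le T(r). \tag{8}$$

We first show that accuracy forces each sufficiently coarse scale to be resolved.

**Lemma 4.4.** If $r^2\ge\eta^{-5}e^{-L}$, then $\mathbb P(T(r)=\infty)\le C\eta$.

*Proof.* On this event, $Y_n^u(\theta)\le1/\eta$ for some $u\in U_1$. By Lemma 4.1, $x_1(t)$ and $\theta$ are independent given $\Gamma_u$ and the transcript. Hence
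$$\mathbb P\big(Y_n^u(\theta)\le1/\eta,\ \|x_1(t)-\theta\|\le\eta^2r\big)\le2\eta .$$
Markov's inequality gives $\mathbb P(\|x_1(t)-\theta\|>\eta^2r)\le\eta$. Sum over $u$. ∎

Next, resolving a scale requires transmissions.

**Lemma 4.5.** With probability at least $1-C\eta$, either $T(r)=\infty$ or at least $d-1$ transmissions occur during $[\tau(r),T(r)]$.

*Proof.* For the Gaussian prior, $\tau(r)=0$ implies $\|\theta\|\ge1/r$. This has probability at most $M\eta^2$, and we discard it.

Fix $u\in U$, condition on $\Gamma_u$, and say that sensor $i$ *sees* $u$ if $H_iu\ne0$. Let $s_0$ be the first time at which $\sup_{\Gamma_u}p_s\ge16\inf_{\Gamma_u}p_s$. It is a stopping time of the transcript, and $s_0\ge\tau(r)$. Let $E_u$ be the event that $s_0>0$ and, for some $s\ge s_0$, we have $Y_s^u(\theta)>1/\eta$ although no sensor seeing $u$ transmits during $[s_0,s]$.

We claim that $\mathbb P(E_u)\le16\eta$. Sensors that do not see $u$ multiply the posterior by a constant on $\Gamma_u$. If $s_0>0$ and no sensor seeing $u$ transmits at $s_0$, continuity therefore gives $Y_{s_0}^u\le16$. Until such a sensor transmits,
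$$Y_s^u(x)=Y_{s_0}^u(x)\,S_s(x)/\bar S_s .$$
Here $S_s(x)\le1$ is the product of the conditional silence probabilities, since $s_0$, of the sensors seeing $u$, and $\bar S_s$ is the average of $Y_{s_0}^uS_s$ over $\Gamma_u$.

Within a slot of such a sensor, the conditional probability of staying silent from $s$ to $s'$ is $\bar S_{s'}/\bar S_s$. In other slots $\bar S_s$ is constant. Thus
$$\mathbf 1\{\text{no sensor seeing }u\text{ transmits during }(s_0,s]\}\big/\bar S_s$$
is a nonnegative supermartingale starting at 1. On $E_u$ it exceeds $1/(16\eta)$, so the maximal inequality proves the claim.

Now suppose that $T(r)$ is finite and at most $d-2$ transmissions occur during $[\tau(r),T(r)]$. Their senders and the sensor in the definition of $T(r)$ number at most $d-1$. Some $u\in U$ is seen by none of them. For this $u$ we have $Y_l^u(\theta)>1/\eta$ at some $l\le T(r)$, and necessarily $l\ge s_0$. So $E_u$ occurs. A union bound over $U$ finishes the proof. ∎

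Finally, little leakage means that finer scales usually stay flat until the current scale is resolved.

**Lemma 4.6.** Let $r_0\le\eta$, $r_{j+1}\le r_j/2$ and $\rho\ge1$. For every $J$,
$$\sum_{j<J}\mathbb P\big(\tau(r_j/\rho)\le\min\{T(r_j),n\}\big)\le C\eta J+C\eta^{-6}\Lambda\rho^{-2}.$$

*Proof.* Fix $r=r_j$ and put $r'=r/\rho$. For integer $k$, let $W_k^u$ be the set of $x\in\Gamma_u$ that are $r'$-flat throughout $[0,k]$ and satisfy $\eta\le Y_l^u(x)\le1/\eta$ for $l=0,\dots,k$. These sets decrease with $k$.

Call slot $k$ *protected* if, for some $u\in U_{i(k)}$, the set $W_{k-1}^u$ contains $\theta$ and has length at least $\eta^2r$. Whether slot $k$ is protected is determined by $\theta$ and the transcript up to time $k-1$.

*Step 1: the relevant slots are protected.* For each $u$ we discard two events.

The first is $\min_lY_l^u(\theta)<\eta$. Given $\theta$, the process $1/Y_l^u(\theta)$ is a nonnegative martingale, since it is a weighted average of likelihood ratios. Its unconditional mean is 1. So this event has probability at most $\eta$.

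For the second, let $k_u$ be the first integer at which $W_k^u$ has length below $\eta^2r$. Discard the event that $k_u$ is finite and $\theta\in W_{k_u}^u$. Given $\Gamma_u$, the time $k_u$ is a stopping time of the transcript, and the density of $\theta$ on $W_{k_u}^u$ is then at most $1/(\eta r)$. So this event also has probability at most $\eta$.

Outside these events, every slot $k$ with $k-1<\min\{\tau(r'),T(r)\}$ is protected. Indeed, $k-1<T(r)$ supplies $u\in U_{i(k)}$ with $Y_l^u(\theta)\le1/\eta$ for $l<k$. Thus $\theta\in W_{k-1}^u$, and this forces $k_u>k-1$.

*Step 2: protected slots rarely destroy flatness.* Let $k^*$ be the length of the initial run of protected slots. Given $\theta$, it is a stopping time. By Step 1,
$$\mathbb P\big(\tau(r')\le\min\{T(r),n\}\big)\le C\eta+\mathbb P(\tau(r')\le k^*). \tag{9}$$
For $v\in U$, define
$$\psi_s(a)=\sqrt{p_s(\theta+av)/p_s(\theta)},\qquad Z_s=\int_{-r'}^{r'}\psi_s'(a)^2\,da .$$
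If flatness fails in direction $v$, then $|\psi_s(a)-1|\ge1/2$ for some $|a|\le r'$. The Cauchy–Schwarz inequality then gives $Z_s\ge1/(4r')$.

With $x=\theta+av$, the integrand equals $\tfrac14\psi_s(a)^2(\partial_v\log p_s(x))^2$. By Lemma 4.1, the last factor is a $\mathbb P_x$-submartingale, with conditional mean increment $F_k^v(x)$ over slot $k$. The factor $\psi_s(a)^2$ is a constant multiple of the likelihood ratio $d\mathbb P_x/d\mathbb P_\theta$. Hence, given $\theta$, the process $Z_s$ is a submartingale whose conditional mean increment over slot $k$ is
$$\frac14\int_{-r'}^{r'}\psi_{k-1}(a)^2F_k^v(\theta+av)\,da .$$
Also $\mathbb EZ_0=r'/2$. Doob's inequality gives
$$\mathbb P(\tau(r')\le k^*)\le\sum_{v\in U}\Big(2r'^2+r'\sum_k\int_{-r'}^{r'}\mathbb E\big[\mathbf 1\{k\text{ protected}\}\,\psi_{k-1}(a)^2F_k^v(\theta+av)\big]da\Big). \tag{10}$$

*Step 3: charging the leakage.* Let $A_k^u(r)$ be the set of points that are $r$-spread for the restriction of $p_{k-1}$ to their line in direction $u$, with $\alpha=\eta^2$.

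Suppose that slot $k$ is protected through $u$, and let $|a|\le r'$. Every $x\in W_{k-1}^u$ satisfies
$$p_{k-1}(x+av)\ge\tfrac14p_{k-1}(x)\ge\tfrac14\eta^2p_{k-1}(\theta)\ge\tfrac1{16}\eta^2p_{k-1}(\theta+av).$$
Therefore $\theta+av\in A_k^u(r)$. In (10), condition on the transcript up to time $k-1$ and change variables from $\theta$ to $\theta+av$. The factor $\psi_{k-1}^2$ is exactly the resulting change of density. We obtain
$$\mathbb P(\tau(r')\le k^*)\le C\eta^2+\frac{2r^2}{\rho^2}\sum_{v\in U}\sum_k\sum_{u\in U_{i(k)}}\mathbb E\big[F_k^v(\theta)\,\mathbf 1\{\theta\in A_k^u(r)\}\big].$$

Sum this over $r=r_j$. Since $F_k^v$ is constant along $u$, Lemma 4.3 applies on each line and gives
$$\sum_jr_j^2\,\mathbb E\big[F_k^v(\theta)\,\mathbf 1\{\theta\in A_k^u(r_j)\}\big]\le C\eta^{-6}\,\mathbb E\big[F_k^v(\theta)V_k^u\big].$$
Lemma 4.2 and (9) complete the proof. ∎

### 4.5 Proof of Theorem 3.3

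Take $\rho\ge2$ and $r_j=\eta\rho^{-j}$. Let $J$ be the number of indices $j\ge0$ with $r_j^2\ge\eta^{-5}e^{-L}$. If $L\ge7\eta^{-1}\log(1/\eta)$, then
$$J\ge(1-\eta)\frac{L}{2\log\rho}. \tag{11}$$

*Leakage.* Use the scales $r_j=\eta2^{-j}$. By (8) and Lemma 4.4, each event $\{\tau(r_j)\le T(r_j)\le n\}$ with $j<J$ has probability at least $1-C\eta$. Lemma 4.6, with its parameter $\rho$ equal to 1, gives
$$(1-C\eta)J\le C\eta^{-6}\Lambda .$$
A small fixed $\eta$ and (11) yield $\Lambda\ge cL$.

*Transmissions.* Return to general $\rho$. Call $j<J$ *good* if

- $T(r_j)$ is finite,
- at least $d-1$ transmissions occur during $[\tau(r_j),T(r_j)]$, and
- $\tau(r_{j+1})>T(r_j)$.

For each good $j$, the interval $[\tau(r_j),\tau(r_{j+1}))$ contains at least $d-1$ transmissions. These intervals are disjoint. Lemmas 4.4–4.6 bound the expected number of good indices from below, and give
$$K(t)\ge(d-1)\big[(1-C\eta)J-C\eta^{-6}\Lambda\rho^{-2}\big]. \tag{12}$$

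Put $y=1+\Lambda/L$ and $\rho^2=C_\eta y^{1+\eta}$. For $C_\eta$ large enough,
$$C\eta^{-7}y\log(\rho^2)\le\rho^2\qquad\text{for all }y\ge1 .$$
The last term in the bracket of (12) is then at most $\eta L/(2\log\rho)$. By (11),
$$K(t)\ge(1-C\eta)\,\frac{(d-1)L}{\log C_\eta+(1+\eta)\log(1+\Lambda/L)} .$$
Choosing $\eta$ small in terms of $\varepsilon$ and $H$ proves (4). ∎

## 5. Examples

### 5.1 Example 1

In the seven-sensor network of [1], each sensor measures one of two coordinates, so $d=2$. The graph is balanced and strongly connected, and (2) holds by the observability proposition in [1]. In our Gaussian model, Algorithm A has mean-square error $O(1/t)$, communication rate $O(\log t/t)$ and leakage $O(\log t)$.

By Corollary 3.1, no triggering rule improves the order of this communication rate while keeping polynomial convergence and leakage $O(\log t)$. By (4), any polynomially convergent algorithm with $K(t)=O(\log\log t)$ has leakage at least $t^{c/\log\log t}$ for large $t$.

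### 5.2 Example 2

Let $M\ge2$ sensors on a complete graph each measure a different coordinate, so $d=M$. Without a leakage constraint, any prescribed accuracy can be reached with $M$ transmissions, by sending one long average from each sensor. With error $e^{-L}$ and leakage budget $e^{\sqrt L}$, Corollary 3.2 shows that $(M-1+o(1))\sqrt L$ transmissions are necessary and sufficient.

## 6. Conclusion

For Gaussian systems with constant measurement matrices, public messages and no individually observable sensor, we determined the order of the number of transmissions needed under a leakage budget. On complete graphs, and for large subexponential budgets, the leading constant is one less than the size of the smallest observable set. In this model, the polynomial communication rate of [1] can be improved to $\log t/t$. It cannot be improved further at a polynomial convergence rate without raising the order of the leakage.

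The lower bound does not cover secret keys, hidden links or computationally bounded observers. It concerns Fisher information, and hence metric differential privacy, but it does not construct an attack. The leading constant on general graphs and the extension to time-varying matrices remain open.
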